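\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\VI}{\mathrm{VI}(C,\nabla f)}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cK}{\mathcal{K}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf Fixed Point Algorithm with Arbitrary Relaxation Parameters for Nonmonotone Variational Inequalities in Nonnegative Matrix Factorization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Nonnegative matrix factorization (NMF) approximates a data matrix by a product $WH$ of nonnegative factors, and its stationary points solve a nonmonotone variational inequality. Iiduka and Nishino proposed to find them by alternating Krasnosel'ski\u\i-Mann steps. They proved that accumulation points are stationary if the mappings produced during the run have common fixed points and the relaxation parameters $\alpha_n,\beta_n$ stay away from $0$ and $1$. This paper removes the common fixed point assumption and lets the two factors be updated at completely unrelated rates. Under standard bounds on the step sizes, the products $W_nH_n$ converge for all $(\alpha_n),(\beta_n)\subset[0,1]$. The limit is the product of a stationary accumulation point whenever $\sum(1-\alpha_n)=\sum(1-\beta_n)=\infty$, and this guarantee fails for every other choice of the two sequences. The factors themselves converge when the limit has full rank. An example shows that they can diverge when it does not.

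\section{Introduction}\label{sec:1}
Nonnegative matrix factorization (NMF) \cite{ls,pt} is a basic tool for extracting additive features from data. Given $V\in\mathbb{R}_+^{M\times N}$ and a positive integer $R<\min\{M,N\}$, the task is to
\begin{align}\label{nmf}
\text{minimize } f(W,H):=\frac12\|V-WH\|^2 \text{ over } C:=\mathbb{R}_+^{M\times R}\times\mathbb{R}_+^{R\times N},
\end{align}
where $\|\cdot\|$ is the Frobenius norm. Since $f$ is not convex, algorithms aim at a stationary point, that is, a solution of the variational inequality for $\nabla f$ over $C$.

Iiduka and Nishino \cite{in} approached this inequality through fixed point theory. A projected gradient step in $H$ with a suitable step size $\mu_n$ is a nonexpansive mapping $T_n$ whose fixed points minimize $f(W_n,\cdot)$. A step in $W$ with step size $\lambda_n$ gives a mapping $S_n$ related in the same way to $f(\cdot,H_{n+1})$. Their algorithm is
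\begin{align}\label{km}
H_{n+1}:=\alpha_nH_n+(1-\alpha_n)T_n(H_n),\quad
W_{n+1}:=\beta_nW_n+(1-\beta_n)S_n(W_n).
\end{align}
Their main theorem \cite[Theorem 3.1]{in} says that every accumulation point is stationary under three conditions:
\begin{enumerate}
\item[(C0)] $\bigcap_{n\ge m}\mathrm{Fix}(T_n)\ne\emptyset$ and $\bigcap_{n\ge m}\mathrm{Fix}(S_n)\neq\emptyset$ for some $m$;
\item[(C1)] $(\alpha_n)$ and $(\beta_n)$ eventually lie in a compact subset of $(0,1)$;
\item[(C2)] $\liminf_n\mu_n>0$ and $\liminf_n\lambda_n>0$.
\end{enumerate}
Condition (C0) is severe. If the $W_n$ have rank $R$, it demands that all late subproblems in $H$ have exactly the same solution.

A second line of work rests on the {\L}ojasiewicz inequality and needs no common fixed points. Xu and Yin \cite{xy13} and Bolte, Sabach, and Teboulle \cite{palm} proved convergence of bounded runs of cyclic block proximal gradient methods. This was extended to {\em essentially cyclic} orders, in which every block is updated within every window of a fixed length \cite{briceno,cpr,xy17}. A recent preprint \cite{sweep} proves almost sure convergence for randomized orders with unbounded gaps. For Problem \eqref{nmf}, Josz, Lai, and Li \cite{jll} proved convergence of the simultaneous projected gradient method with a sufficiently small constant step size, without assuming boundedness.

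In these results the two factors keep pace with each other, either deterministically or through the sampling rule. For a single nonexpansive mapping, however, the Krasnosel'ski\u\i-Mann iteration needs only the divergent series condition $\sum\alpha_n(1-\alpha_n)=\infty$ \cite[Theorem 5.14]{bc}. It is natural to ask whether one divergent series for each factor suffices in \eqref{km}. Such a result would cover two time scales, for example $1-\alpha_n=1/2$ and $1-\beta_n=1/(n+1)$. Since $\beta_n=1$ skips an update, it would also cover the practice of updating one factor repeatedly before switching \cite{gg,lin}, with no bound on the number of repetitions.

The first contribution of this paper is an answer to this question (Theorem \ref{thm:1}). Under bounds on the step sizes, $(W_nH_n)$ converges for arbitrary relaxation parameters. If
\begin{align}\label{div}
\sum_{n=0}^\infty(1-\alpha_n)=\infty\quad\text{and}\quad\sum_{n=0}^\infty(1-\beta_n)=\infty,
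\end{align}
then the limit is the product of a stationary accumulation point. If the limit also has rank $R$, the factors converge to that point. For $R\ge2$ and the step sizes recommended in \cite{in}, an accumulation point of full rank is stationary and is the limit of the whole sequence under \eqref{div} alone, without any of (C0)--(C2) (Theorem \ref{thm:2}). The theorem of \cite{in} follows with (C0) deleted (Corollary \ref{cor:1}). We know of no earlier convergence theorem for NMF that allows every deterministic order of projected gradient updates.

The second contribution is a set of examples showing that these statements are sharp. Condition \eqref{div} is necessary. Moreover, when the limit has rank less than $R$, bounded factors can oscillate forever, even though both parameter sequences satisfy the classical Krasnosel'ski\u\i-Mann condition.

Section \ref{sec:2} states the problem and prepares a gap function for it. Section \ref{sec:3} gives the algorithm, the theorems, and their proofs. Section \ref{sec:4} contains the examples, and Section \ref{sec:5} lists what remains open.

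\section{Mathematical preliminaries}\label{sec:2}
\subsection{Notation and definitions}
Matrices and pairs of matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The spectral norm is $\|\cdot\|_2$. We have $\|W\|_2^2\le\|W^\top W\|$, with strict inequality if $\rank W\ge2$. The zero matrix is $O$. For a closed convex set $D$, the metric projection is $P_D$ and the normal cone at $x$ is $N_D(x)$; thus $x-P_D(x)\in N_D(P_D(x))$. A set is {\em semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. The letter $c$ denotes a positive constant that may change from line to line.

\subsection{Nonmonotone variational inequality in NMF}
Our proofs allow more general constraints than those in \eqref{nmf}. From now on, $C:=C_1\times C_2$, where $C_1\subset\mathbb{R}^{M\times R}$ and $C_2\subset\mathbb{R}^{R\times N}$ are nonempty, closed, convex, and semialgebraic. The {\em NMF case} is the one in which both are nonnegative orthants. For $X=(W,H)$,
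\[
\nabla_Wf(X)=(WH-V)H^\top,\qquad\nabla_Hf(X)=W^\top(WH-V).
\]

\begin{prob}\label{prob:1}
Find an element of
\[
\VI:=\{X^\star\in C\colon\langle X-X^\star,\nabla f(X^\star)\rangle\ge0\text{ for all }X\in C\}.
\]
\end{prob}

We measure stationarity by Fukushima's regularized gap function \cite{fuku}. For $X\in C$, it is $\gamma(X):=\gamma_W(X)+\gamma_H(X)$, where
\begin{align*}
\gamma_W(X)&:=\max_{U\in C_1}\Big\{\langle\nabla_Wf(X),W-U\rangle-\tfrac12\|W-U\|^2\Big\},\\
\gamma_H(X)&:=\max_{U\in C_2}\Big\{\langle\nabla_Hf(X),H-U\rangle-\tfrac12\|H-U\|^2\Big\}.
\end{align*}

\begin{prop}\label{prop:1}
The function $\gamma_H$ is continuous and nonnegative on $C$. If $X=(W,H)\in C$, $\tau>0$, and $H+D/\tau\in C_2$, then
\begin{align}\label{gap}
-\langle\nabla_Hf(X),D\rangle\le\tau\gamma_H(X)+\frac{\|D\|^2}{2\tau}.
\end{align}
Moreover, $\gamma_H(X)=0$ if and only if $\langle\nabla_Hf(X),U-H\rangle\ge0$ for all $U\in C_2$. The analogous statements hold for $\gamma_W$. In particular, $\VI$ is the zero set of $\gamma$.
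\end{prop}

{\em Proof:}
The maximum is attained at $P_{C_2}(H-\nabla_Hf(X))$, which gives continuity. The choice $U=H$ gives nonnegativity, and $U=H+D/\tau$ gives \eqref{gap}. If $\gamma_H(X)=0$, take $D=U-H$ and let $\tau\to\infty$ in \eqref{gap}. The converse is clear from the definition. $\Box$

\medskip
We use the nonsmooth {\L}ojasiewicz inequality \cite[Theorem 3.1]{bdl}, applied to the sum of $f$ and the indicator function of $C$. It states that, for each $\bar X\in\VI$, there are $\theta\in[1/2,1)$ and $c>0$ with
\begin{align}\label{loj}
|f(X)-f(\bar X)|^\theta\le c\,\mathrm{dist}\big(0,\nabla f(X)+N_C(X)\big)\quad\text{for all }X\in C\text{ near }\bar X.
\end{align}

\begin{prop}\label{prop:2}
Let $\cK\subset C$ be compact and let $f^\star\in\mathbb{R}$. There are $\theta\in[1/2,1)$, $\varepsilon_0\in(0,1]$, and $c>0$ such that
\[
|f(X)-f^\star|^{2\theta}\le c\,\gamma(X)\quad\text{whenever }X\in\cK\text{ and }|f(X)-f^\star|\le\varepsilon_0.
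\]
\end{prop}

{\em Proof:}
Increasing $\theta$ only weakens the claim. By compactness, it therefore suffices to prove it near each $\bar X\in\cK$ with $f(\bar X)=f^\star$. This is immediate if $\gamma(\bar X)>0$, so let $\bar X\in\VI$. Put $X^+:=P_C(X-\nabla f(X))$, which tends to $\bar X$ as $X\to\bar X$. Since $X-X^+-\nabla f(X)\in N_C(X^+)$,
\[
\gamma(X)=\langle\nabla f(X),X-X^+\rangle-\tfrac12\|X-X^+\|^2\ge\tfrac12\|X-X^+\|^2 .
\]
The local Lipschitz continuity of $\nabla f$ now gives $|f(X)-f(X^+)|\le c\gamma(X)$ and $\mathrm{dist}(0,\nabla f(X^+)+N_C(X^+))\le c\gamma(X)^{1/2}$. Applying \eqref{loj} at $X^+$, we get $|f(X)-f^\star|\le c\gamma(X)+c\gamma(X)^{1/(2\theta)}\le c\gamma(X)^{1/(2\theta)}$ near $\bar X$. $\Box$

\section{Fixed point algorithm}\label{sec:3}
Algorithm \ref{algo} is \cite[Algorithm 1]{in} with general sets $C_1,C_2$ and a slightly wider range of step sizes. The original requires $\mu_n\|W_n^\top W_n\|\le2$ and $\lambda_n\|H_{n+1}^\top H_{n+1}\|\le2$. It also leaves a factor unchanged when the other factor is $O$; the formulas below do the same, with step size $1$, say. We write $X_n:=(W_n,H_n)$.

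\begin{algorithm}
\caption{Fixed point algorithm of Iiduka and Nishino}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $(W_0,H_0)\in C$ and $(\alpha_n),(\beta_n)\subset[0,1]$
\FOR{$n=0,1,2,\ldots$}
\STATE choose $\mu_n>0$ with $\mu_n\|W_n\|_2^2\le2$
\STATE $H_{n+1}:=\alpha_nH_n+(1-\alpha_n)P_{C_2}[H_n-\mu_n\nabla_Hf(W_n,H_n)]$
\STATE choose $\lambda_n>0$ with $\lambda_n\|H_{n+1}\|_2^2\le2$
\STATE $W_{n+1}:=\beta_nW_n+(1-\beta_n)P_{C_1}[W_n-\lambda_n\nabla_Wf(W_n,H_{n+1})]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assum}\label{assum}
The step sizes satisfy the following:
\begin{enumerate}
\item[{\em (A1)}] $(\mu_n)$ and $(\lambda_n)$ lie in a compact subset of $(0,\infty)$;
\item[{\em (A2)}] $\limsup_n(1-\alpha_n)\mu_n\|W_n\|_2^2<2$ and $\limsup_n(1-\beta_n)\lambda_n\|H_{n+1}\|_2^2<2$.
\end{enumerate}
\end{assum}

The lower bound in (A1) is (C2). Here, as in \cite{in}, it forces $(X_n)$ to be bounded through steps 2 and 4. Given (C2), the upper bound is automatic once some iterate satisfies $f(X_n)<\frac12\|V\|^2$ (see the proof of Corollary \ref{cor:1}). Condition (A2) holds if $\liminf_n\alpha_n>0$ and $\liminf_n\beta_n>0$. It holds for all relaxation parameters if the constant $2$ in steps 2 and 4 is replaced by any smaller number.

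Our main theorem is the following.

\begin{thm}\label{thm:1}
Under Assumption \ref{assum}, $(f(X_n))$ decreases to a limit $f^\star$, and the following hold.
\begin{enumerate}
\item[{\em (i)}] The products $W_nH_n$ converge to a matrix $Y^\star$. Let $\theta$ be given by Proposition \ref{prop:2} for $f^\star$ and a compact set containing all $(W_n,H_n)$ and $(W_n,H_{n+1})$. Then, for every $\kappa\in(0,1-\theta)$,
\[
\|W_nH_n-Y^\star\|\le c\,(f(X_n)-f^\star)^\kappa\quad\text{for all large }n.
\]
\item[{\em (ii)}] If \eqref{div} holds, then $(X_n)$ has an accumulation point $(W^\star,H^\star)\in\VI$, and $Y^\star=W^\star H^\star$.
\item[{\em (iii)}] Suppose that \eqref{div} holds. If $\rank Y^\star=R$, then $(X_n)$ converges to a point of $\VI$. The rank condition is not needed if there is $L\ge1$ with $(1-\alpha_n)/L\le1-\beta_n\le L(1-\alpha_n)$ for all large $n$.
\end{enumerate}
\end{thm}

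The next theorem dispenses with Assumption \ref{assum}, and so with boundedness. It covers the two rules $\mu_n=2/\|W_n^\top W_n\|$ and $\mu_n=2/\max\{1,\|W_n^\top W_n\|\}$ used in \cite{in}, with the corresponding $\lambda_n$.

\begin{thm}\label{thm:2}
Let $R\ge2$ and $\varrho>0$. With the convention $2/0=\infty$, suppose that
\[
\frac{\varrho}{\max\{1,\|W_n^\top W_n\|\}}\le\mu_n\le\frac{2}{\|W_n^\top W_n\|}\quad\text{for all }n,
\]
and that $\lambda_n$ satisfies the same bounds with $H_{n+1}$ in place of $W_n$. Then any accumulation point $\bar X=(\bar W,\bar H)$ of $(X_n)$ with $\rank\bar W\bar H=R$ is the limit of $(X_n)$. If \eqref{div} holds, then $\bar X\in\VI$.
\end{thm}

The rank condition can be certified during the run. Let $s_1\ge s_2\ge\cdots$ be the singular values of $V$. If $2f(X_n)<\sum_{i\ge R}s_i^2$ for one $n$, then the Eckart--Young theorem and the monotonicity of $(f(X_n))$ show that every accumulation point has a product of rank $R$.

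\begin{cor}\label{cor:1}
In the NMF case, {\em (C1)} and {\em (C2)} imply that every accumulation point of $(X_n)$ lies in $\VI$. If also $f(X_n)<\frac12\|V\|^2$ for some $n$, then $(X_n)$ converges.
\end{cor}

Adding upper bounds is a familiar way to keep NMF iterates bounded \cite{lin}. Combined with Theorem \ref{thm:1}, it gives a guarantee with no hypothesis on the generated sequence.

\begin{cor}\label{cor:2}
Let $K>\|V\|^{1/2}$. Run Algorithm \ref{algo} on $[0,K]^{M\times R}\times[0,K]^{R\times N}$ with $\mu_n:=1/\max\{1,\|W_n^\top W_n\|\}$ and $\lambda_n:=1/\max\{1,\|H_{n+1}^\top H_{n+1}\|\}$. Then $(W_nH_n)$ converges for every initial point and all $(\alpha_n),(\beta_n)\subset[0,1]$. Under \eqref{div}, the limit is $W^\star H^\star$ for a stationary point $(W^\star,H^\star)$ of the original Problem \eqref{nmf}.
\end{cor}

We now relate Theorem \ref{thm:1} to earlier analyses. When the factors are updated at comparable rates, as in the last sentence of (iii), convergence is what the methods of \cite{palm,xy13,xy17} lead one to expect; that case is included in order to recover \cite{in}. Those methods prove that the iterates have finite length, which is false under Assumption \ref{assum} and \eqref{div} (subsection \ref{subsec:4.2}). The classical theory of two time scales \cite{borkar} does not apply either. It requires one fixed block to be the fast one, with a unique equilibrium that depends Lipschitz continuously on the slow block.

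The new ingredient is Lemma \ref{lem:3}. While one factor receives a total weight of at most $1/2$, the other may take any number of steps and move far, but the product moves by little more than the square root of the decrease of $f$. Estimates in a similar spirit are known for products of projections onto finitely many fixed lines \cite{kkm}. The telescoping in Lemma \ref{lem:5} and the trapping argument for Theorem \ref{thm:2} adapt standard {\L}ojasiewicz arguments \cite{absil,ab}.

\subsection{Proof of Theorem \ref{thm:1}}
Split each iteration into two {\em half-steps} by setting $X^{2n}:=(W_n,H_n)$ and $X^{2n+1}:=(W_n,H_{n+1})$. Write $X^j=(W^j,H^j)$, $Y^j:=W^jH^j$, and $f^j:=f(X^j)$. The weights of the half-steps are
\[
(a_{2n},b_{2n}):=(1-\alpha_n,0),\qquad(a_{2n+1},b_{2n+1}):=(0,1-\beta_n).
\]
For an interval $[s,t]$ of integers, put
\[
A(s,t):=\sum_{s\le j<t}a_j,\qquad B(s,t):=\sum_{s\le j<t}b_j,\qquad\Delta(s,t):=f^s-f^t.
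\]
We omit the arguments when they are $(s,t)$. The lemmas below never use the order in which the two kinds of half-steps occur. By transposition, the roles of the factors can therefore be interchanged in them.

Consider a half-step from $X^j=(W,H)$ that updates $H$ with weight $a$ and step size $\mu$. Let $g:=\nabla_Hf(X^j)$, $D:=P_{C_2}(H-\mu g)-H$, and $q:=-\langle g,D\rangle$, so that $H^{j+1}=H+aD$. The projection satisfies
\begin{align}\label{proj}
\mu\langle g,H-U\rangle\le\mu q+\langle D,U-H\rangle-\|D\|^2\quad(U\in C_2).
\end{align}
Taking $U=H$ gives $\|D\|^2\le\mu q$. Hence
\begin{align}\label{descent}
f^j-f^{j+1}=aq-\frac{a^2}{2}\|WD\|^2\ge\Big(1-\frac{a\mu\|W\|_2^2}{2}\Big)aq\ge0 .
\end{align}
Thus $(f^j)$ is nonincreasing in every run of Algorithm \ref{algo}. Inserting \eqref{proj} into the definition of $\gamma_H$ also gives
\begin{align}\label{gapq}
\gamma_H(X^j)\le q+\frac{\|D\|^2}{2\mu^2}\le\Big(1+\frac1{2\mu}\Big)q .
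\end{align}

Fix a compact set $\cK\subset C$ and $\sigma\in(0,1)$. Call the half-step above {\em regular} if $\sigma\le\mu\le1/\sigma$ and $a\mu\|W\|_2^2\le2(1-\sigma)$, and define regular half-steps in $W$ analogously. Call $[s,t]$ {\em regular} if $X^s,\ldots,X^t\in\cK$ and all half-steps between them are regular. The constants in the five lemmas depend only on $V$, $C$, $\cK$, $\sigma$, and, where these appear, $\nu$, $\kappa$, $\theta$, and $f^\star$. They do not depend on the interval or on the weights.

\begin{lem}\label{lem:1}
If $[s,t]$ is regular, then, with sums over $s\le j<t$,
\begin{enumerate}
\item[{\em (i)}] $\sum|\langle\nabla f(X^j),X^{j+1}-X^j\rangle|\le\Delta/\sigma$;
\item[{\em (ii)}] $A\min_{s\le j\le t}\gamma_H(X^j)\le c\Delta$ and $B\min_{s\le j\le t}\gamma_W(X^j)\le c\Delta$;
\item[{\em (iii)}] $\sum\|H^{j+1}-H^j\|\le\sqrt{A\Delta}/\sigma$ and $\sum\|W^{j+1}-W^j\|\le\sqrt{B\Delta}/\sigma$.
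\end{enumerate}
\end{lem}

{\em Proof:}
For a regular half-step, \eqref{descent} gives $aq\le(f^j-f^{j+1})/\sigma$. Summation yields (i) and, with \eqref{gapq}, also (ii). Furthermore,
\begin{align}\label{step}
\|X^{j+1}-X^j\|^2=a^2\|D\|^2\le a^2\mu q\le a(f^j-f^{j+1})/\sigma^2 ,
\end{align}
and (iii) follows from the Cauchy--Schwarz inequality. $\Box$

\medskip
The second lemma compares two products using the gap of one factor at the left endpoint and the gap of the other at the right endpoint.

\begin{lem}\label{lem:2}
Let $\varepsilon\in(0,1]$ and let $[s,t]$ be regular with $B\le1/2$ and $\Delta\le\varepsilon$. Then
\[
\|Y^t-Y^s\|^2\le c\big(\varepsilon+\min\{A,1/\varepsilon\}\,\gamma_H(X^s)+B\,\gamma_W(X^t)\big).
\]
\end{lem}

{\em Proof:}
Let $D_H:=H^t-H^s$ and $D_W:=W^t-W^s$. Expand $f(W^s,H^t)$ once about $X^s$ and once about $X^t$. Equating the two expansions gives
\begin{align}\label{id}
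\tfrac12\|W^sD_H\|^2=-\Delta-\langle\nabla_Hf(X^s),D_H\rangle-\langle\nabla_Wf(X^t),D_W\rangle+\tfrac12\|D_WH^t\|^2 .
\end{align}

The first inner product vanishes if $A=0$. Otherwise let $\tau:=\min\{A,1/\varepsilon\}$. By convexity and induction, $H^t=\pi H^s+(1-\pi)U$ for some $U\in C_2$, where $\pi:=\prod_{s\le j<t}(1-a_j)$. Since $1-\pi\le\min\{A,1\}\le\tau$, the point $H^s+D_H/\tau$ lies on the segment from $H^s$ to $U$, and so in $C_2$. Also $\|D_H\|^2/\tau\le c\varepsilon$. This follows from Lemma \ref{lem:1}(iii) if $\tau=A$, and from the boundedness of $\cK$ if $\tau=1/\varepsilon$. By \eqref{gap},
\[
-\langle\nabla_Hf(X^s),D_H\rangle\le\tau\gamma_H(X^s)+c\varepsilon .
\]

The second inner product vanishes if $B=0$. Otherwise write $W^t=\pi'W^s+(1-\pi')U'$ with $U'\in C_1$ and $\pi':=\prod_{s\le j<t}(1-b_j)\ge1-B\ge1/2$. Then
\[
W^t+\frac{D_W}{2B}=W^t+\frac{1-\pi'}{2B\pi'}(U'-W^t)\in C_1,
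\]
because the coefficient lies in $[0,1]$. The analogue of \eqref{gap} for $W$ and Lemma \ref{lem:1}(iii) give
\[
-\langle\nabla_Wf(X^t),D_W\rangle\le2B\gamma_W(X^t)+\frac{\|D_W\|^2}{4B}\le2B\gamma_W(X^t)+c\varepsilon .
\]
Finally, $\|D_WH^t\|^2\le c\varepsilon$. The claim follows from \eqref{id} and the identity $Y^t-Y^s=W^sD_H+D_WH^t$. $\Box$

\medskip
The gaps at the endpoints need not be small. To eliminate them, we cut the interval into a bounded number of pieces whose endpoints have nearly minimal gaps.

\begin{lem}\label{lem:3}
Let $\nu\in(0,1/2)$. If $[s,t]$ is regular, $\min\{A,B\}\le1/2$, and $\Delta\le1$, then
\begin{align}\label{move}
\|Y^t-Y^s\|\le c\Delta^\nu .
\end{align}
If $\rank WH=R$ for all $(W,H)\in\cK$, then \eqref{move} also holds with $X$ in place of $Y$.
\end{lem}

{\em Proof:}
By symmetry, assume $B\le1/2$. By Lemma \ref{lem:1}(iii), we may assume $\varepsilon:=\Delta>0$. Fix a positive integer $m$ with $1/2-1/m\ge\nu$ and a number $\Gamma>0$ with $\gamma\le\Gamma$ on $\cK$. Put $\Lambda:=\varepsilon^{-2/m}\ge1$. For $j\in[s,t]$, define
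\begin{align*}
h(j)&:=\max\{i\in\{0,\ldots,m\}\colon\gamma_H(X^j)\le\Gamma\Lambda^{-i}\},\\
w(j)&:=\max\{i\in\{0,\ldots,m\}\colon\gamma_W(X^j)\le\Gamma\Lambda^{-i}\}.
\end{align*}
For a nonempty subinterval $I\subset[s,t]$, let $h(I)$ and $w(I)$ be the maxima of $h$ and $w$ on $I$. Call $h(I)+w(I)\in\{0,\ldots,2m\}$ the {\em height} of $I$.

We claim that
\begin{align}\label{link}
\|Y^v-Y^u\|\le\omega:=c\sqrt{\Lambda\varepsilon}\quad\text{if }u,v\in I,\ u\le v,\ h(u)=h(I),\ w(v)=w(I).
\end{align}
If $h(I)=m$, then $\gamma_H(X^u)\le\Gamma\varepsilon^2$. If $h(I)<m$, then every $j\in I$ satisfies
\[
\gamma_H(X^j)>\Gamma\Lambda^{-h(I)-1}\ge\gamma_H(X^u)/\Lambda,
\]
and Lemma \ref{lem:1}(ii) gives $A(u,v)\gamma_H(X^u)\le c\Lambda\varepsilon$. In both cases,
\[
\min\{A(u,v),1/\varepsilon\}\,\gamma_H(X^u)\le c\Lambda\varepsilon .
\]
The same two cases show that $B(u,v)\gamma_W(X^v)\le c\Lambda\varepsilon$. Lemma \ref{lem:2} on $[u,v]$ now proves \eqref{link}. By \eqref{step}, we can enlarge the constant in $\omega$ so that also $\|Y^{j+1}-Y^j\|\le\omega$ for $s\le j<t$.

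Let $E_\ell$ be the largest value of $\|Y^{i_1}-Y^{i_0}\|$ over subintervals $I=[i_0,i_1]$ of height at most $\ell$. Set $E_\ell:=0$ if there is none, so that $E_{-1}=0$. Given such an $I$, let $u$ be its {\em first} index with $h(u)=h(I)$, and let $v$ be its {\em last} index with $w(v)=w(I)$.
\begin{itemize}
\item Suppose $u\le v$. Each of $[i_0,u-1]$ and $[v+1,i_1]$ is empty or has smaller height than $I$. Using \eqref{link} and at most two single half-steps, we get $\|Y^{i_1}-Y^{i_0}\|\le2E_{\ell-1}+3\omega$.
\item Suppose $v<u$. Then $h<h(I)$ on $[i_0,u-1]$ and $w<w(I)$ on $[u,i_1]$. Both intervals have smaller height than $I$, so $\|Y^{i_1}-Y^{i_0}\|\le2E_{\ell-1}+\omega$.
\end{itemize}
Thus $E_\ell\le2E_{\ell-1}+3\omega$, and
\[
\|Y^t-Y^s\|\le E_{2m}\le6\cdot4^m\omega\le c\,\varepsilon^{1/2-1/m}\le c\,\varepsilon^\nu .
\]

Under the rank hypothesis, the $R$th singular values of both factors are bounded away from zero on $\cK$. The last assertion then follows from $\|W^t-W^s\|\le c\sqrt\varepsilon$ and $W^s(H^t-H^s)=Y^t-Y^s-(W^t-W^s)H^t$. $\Box$

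\medskip
Call $[s,t]$ a {\em round} if $t$ is the least index with $\min\{A(s,t),B(s,t)\}\ge1/2$. Each of the two gaps is small somewhere in a round. The next lemma shows that they are small at a common index.

\begin{lem}\label{lem:4}
Every regular round $[s,t]$ contains an index $u$ with $\gamma(X^u)\le c\Delta$.
\end{lem}

{\em Proof:}
By symmetry and the minimality of $t$, assume $1/2\le B\le3/2$. Lemma \ref{lem:1}(ii) gives $u\in[s,t]$ with $\gamma_W(X^u)\le c\Delta$. Since $A\ge1/2$ and $a_j\le1$, enlarging $[u,u]$ by one index at a time produces $[i_0,i_1]\subset[s,t]$ that contains $u$ and has $1/2\le A(i_0,i_1)\le3/2$. By Lemma \ref{lem:1}(ii), there is $v\in[i_0,i_1]$ with $\gamma_H(X^v)\le c\Delta$. By Lemma \ref{lem:1}(iii), the path $X^{i_0},\ldots,X^{i_1}$ has length at most $c\sqrt\Delta$.

Put $g^j:=\nabla_Hf(X^j)$. Then $\|g^j-g^v\|\le c\sqrt\Delta$ on $[i_0,i_1]$, and Lemma \ref{lem:1}(i) gives
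\[
|\langle g^v,H^u-H^v\rangle|\le\sum_{i_0\le j<i_1}\Big(|\langle g^j,H^{j+1}-H^j\rangle|+\|g^j-g^v\|\,\|H^{j+1}-H^j\|\Big)\le c\Delta .
\]
Let $U\in C_2$ and $r:=\|H^u-U\|$. Inequality \eqref{gap} at $X^v$, with $\tau=2$ and $D=U-H^v$, yields $\langle g^v,H^v-U\rangle\le c\Delta+\frac14(r+c\sqrt\Delta)^2$. Since
\[
\langle g^u,H^u-U\rangle=\langle g^u-g^v,H^u-U\rangle+\langle g^v,H^u-H^v\rangle+\langle g^v,H^v-U\rangle,
\]
we obtain
\[
\langle g^u,H^u-U\rangle-\tfrac12r^2\le c\Delta+cr\sqrt\Delta-\tfrac14r^2\le c\Delta .
\]
Maximizing over $U$ shows that $\gamma_H(X^u)\le c\Delta$. $\Box$

\medskip
Lemmas \ref{lem:3} and \ref{lem:4} combine into a bound that involves no weights at all.

\begin{lem}\label{lem:5}
Let $\theta$ and $\varepsilon_0$ be given by Proposition \ref{prop:2} for $\cK$ and $f^\star$, and let $\kappa\in(0,1-\theta)$. If $[s,t]$ is regular and $f^\star\le f^t\le f^s\le f^\star+\varepsilon_0$, then
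\begin{align}\label{holder}
\|Y^t-Y^s\|\le c\,(f^s-f^\star)^\kappa .
\end{align}
Whenever the estimate of Lemma \ref{lem:3} holds with $X$ in place of $Y$, so does \eqref{holder}.
\end{lem}

{\em Proof:}
Define $\nu$ by $1-\kappa=2\theta(1-\nu)$. Then $\kappa\le\nu<1/2$. Starting from $t_0:=s$, cut $[s,t]$ into consecutive rounds $[t_k,t_{k+1}]$ $(0\le k<l)$ and a remainder $[t_l,t]$ on which one of the two total weights is less than $1/2$. Put $e_k:=f^{t_k}-f^\star$ and $d_k:=e_k-e_{k+1}$. Lemma \ref{lem:4}, Proposition \ref{prop:2}, and the monotonicity of $(f^j)$ give
\begin{align}\label{rec}
e_{k+1}^{2\theta}\le c\,d_k .
\end{align}
Apply Lemma \ref{lem:3} to $[t_k,t_{k+1}-1]$ and \eqref{step} to the last half-step of the round. This gives $\|Y^{t_{k+1}}-Y^{t_k}\|\le c\,d_k^\nu$. For the remainder, Lemma \ref{lem:3} gives $\|Y^t-Y^{t_l}\|\le c\,e_l^\nu\le c\,e_0^\kappa$.

If $e_{k+1}\le e_k/2$, then $d_k^\nu\le e_k^\kappa\le(e_k^\kappa-e_{k+1}^\kappa)/(1-2^{-\kappa})$. Otherwise \eqref{rec} gives $0<e_k^{2\theta}\le c\,d_k$, and the concavity of $x\mapsto x^\kappa$ yields
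\[
d_k^\nu=d_k\,d_k^{\nu-1}\le c\,d_k\,e_k^{\kappa-1}\le c\,(e_k^\kappa-e_{k+1}^\kappa).
\]
Summation over $k$ proves \eqref{holder}. The argument for $X$ is identical. $\Box$

\medskip
{\em Proof of Theorem \ref{thm:1}:}
By (A1), all $X^j$ lie in a compact set $\cK\subset C$. By (A1) and (A2), there is $\sigma$ for which all intervals with a large enough left endpoint are regular. By \eqref{descent}, $f^j$ decreases to some $f^\star\ge0$.

(i) Lemma \ref{lem:5} shows that $(Y^j)$ is a Cauchy sequence. Letting $t\to\infty$ in \eqref{holder} gives the estimate.

(ii) Under \eqref{div}, a tail of the run splits into infinitely many regular rounds, and the decreases of $f$ over them tend to $0$. Lemma \ref{lem:4} gives $u_k\to\infty$ with $\gamma(X^{u_k})\to0$. Any accumulation point of $(X^{u_k})$ lies in $\VI$ by Proposition \ref{prop:1}, and its product is $Y^\star$. It is also an accumulation point of $(X_n)$, because $X^{j+1}-X^j\to0$ by \eqref{step}.

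(iii) If $\rank Y^\star=R$, replace $\cK$ by the closure of a late tail of $(X^j)$, on which all products have rank $R$. Then \eqref{move} holds for $X$. Suppose instead that $L$ exists. On late intervals, $A\le LB+1$ and $B\le LA+1$, so Lemma \ref{lem:1}(iii) again gives \eqref{move} for $X$. In both cases, $(X^j)$ is a Cauchy sequence by Lemma \ref{lem:5}, and its limit lies in $\VI$ by (ii). $\Box$

\medskip
The proof also gives rates in terms of the number $k$ of completed rounds. If $\theta=1/2$, then \eqref{rec} makes $e_k$ decay geometrically. If $r:=2\theta-1>0$, the two cases at the end of the proof of Lemma \ref{lem:5} show that $e_{k+1}^{-r}-e_k^{-r}$ is bounded away from zero while $e_{k+1}>0$. Hence $e_k\le ck^{-1/r}$, and (i) bounds the error of the product by $ck^{-\kappa/r}$.

\subsection{Proof of Theorem \ref{thm:2}}
By \eqref{descent}, $f^j$ decreases to $f^\star:=f(\bar X)$. Choose $\rho>0$ such that $\rank WH=R$ on
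\[
\cK:=\{X\in C\colon\|X-\bar X\|\le2\rho\}.
\]
Since $R\ge2$, the ratios $\|W\|_2^2/\|W^\top W\|$ and $\|H\|_2^2/\|H^\top H\|$ have maxima less than $1$ on $\cK$. Their denominators are bounded and bounded away from zero there. Hence there is $\sigma$ such that every half-step starting in $\cK$ is regular, whatever its weight.

Fix $\kappa$ as in Lemma \ref{lem:5}, and let $c$ be the constant of \eqref{holder} for $X$. Since $\bar X$ is an accumulation point, there is $s$ such that, with $e:=f^s-f^\star$,
\[
\|X^s-\bar X\|\le\rho/2,\qquad e\le\varepsilon_0,\qquad\sqrt e/\sigma\le\rho,\qquad c\,e^\kappa\le\rho/2 .
\]
Suppose that $X^s,\ldots,X^t$ are within distance $\rho$ of $\bar X$. Then \eqref{step} gives $X^{t+1}\in\cK$, so $[s,t+1]$ is regular. Lemma \ref{lem:5} gives $\|X^{t+1}-\bar X\|\le c\,e^\kappa+\rho/2\le\rho$. By induction, $[s,t]$ is regular for all $t\ge s$. Lemma \ref{lem:5} now shows that $(X^j)$ is a Cauchy sequence, whose limit must be $\bar X$. The regularity of the tail implies Assumption \ref{assum}. Under \eqref{div}, Theorem \ref{thm:1}(ii) therefore gives $\bar X\in\VI$. $\Box$

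\subsection{Proofs of Corollaries \ref{cor:1} and \ref{cor:2}}
{\em Proof of Corollary \ref{cor:1}:}
Condition (C2) makes $(X_n)$ bounded. Condition (C1) implies (A2), \eqref{div}, and the existence of $L$ in Theorem \ref{thm:1}(iii). If the step sizes are bounded above, that theorem gives convergence to a point of $\VI$.

Otherwise, a subsequence of $(W_n)$ or of $(H_n)$ tends to $O$, so $f^j$ decreases to $\frac12\|V\|^2$. This cannot happen if some $f(X_n)$ is smaller than $\frac12\|V\|^2$. It remains to show that, in this case too, every accumulation point $(W,H)$ is stationary. Pass to a subsequence along which $(W_n,H_n,H_{n+1})\to(W,H,H')$. Inequalities \eqref{descent} and \eqref{gapq} need no upper bound on the step sizes. With (C1) and (C2), they give $\gamma_H(W,H)=\gamma_W(W,H')=0$.

Since $C_2$ is a cone, $\gamma_H(W,H)=0$ implies $\langle WH-V,WH\rangle=0$. Thus $f(W,H)=\frac12\|V\|^2-\frac12\|WH\|^2$, and so $WH=O$. In the same way, $WH'=O$. Now $\gamma_W(W,H')=0$ implies $-VH'^\top\ge O$ entrywise, and hence $VH'^\top=O$. As $H'\ge(\liminf_n\alpha_n)H\ge O$, we get $VH^\top=O$. Therefore $\nabla_Wf(W,H)=O$, and $\gamma(W,H)=0$. $\Box$

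\medskip
{\em Proof of Corollary \ref{cor:2}:}
Assumption \ref{assum} holds because the box is compact. By Theorem \ref{thm:1}, it suffices to show that a solution $(W,H)$ of the variational inequality over the box also solves it over the orthants. Testing with $(O,H)$ gives $\langle WH-V,WH\rangle\le0$, so $\|WH\|\le\|V\|<K^2$. Hence, for each $r$, either column $r$ of $W$ or row $r$ of $H$ has no entry equal to $K$. Consider the identity
\[
\sum_iW_{ir}(\nabla_Wf)_{ir}=\sum_jH_{rj}(\nabla_Hf)_{rj}.
\]
By stationarity over the box, every term is nonpositive, and the terms belonging to entries less than $K$ vanish. One side is therefore zero, and so all terms vanish. Thus the partial derivative is zero at every entry equal to $K$, as required. $\Box$

\section{Examples}\label{sec:4}
The three examples below belong to the NMF case and respect the narrower step size range of \cite{in}.

\subsection{Case where \eqref{div} fails}
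\begin{prop}
Let $(\alpha_n),(\beta_n)\subset[0,1]$ be any sequences violating \eqref{div}. Then there is a run with these parameters that satisfies Assumption \ref{assum} and for which $Y^\star$ is not the product of any point of $\VI$.
\end{prop}

{\em Proof:}
Suppose $S:=\sum(1-\alpha_n)<\infty$; in the other case, transpose the example. Take $R=1$, $V=\mathrm{diag}(1,0)$, $W_0=(1,0)^\top$, $H_0=(1,1/2)$, and $\mu_n=\lambda_n=\mu:=1/(5+S)$. The iterates have the form $W=(w,0)^\top$, $H=(x,y)$, and the half-steps with weights $a$ and $b$ are
\[
(x,y)\mapsto\big(x+a\mu w(1-wx),\,(1-a\mu w^2)y\big),\qquad w\mapsto w+b\mu\big(x-(x^2+y^2)w\big).
\]
The first moves $x$ toward $1/w$ by at most $a\mu$, and the second moves $w$ toward $x/(x^2+y^2)\le1/x$. Induction shows that neither overshoots, that $1\le x\le1+\mu S\le2$, $0<w\le1/x$, and $0<y\le1/2$, and that the projections have no effect. In particular, Assumption \ref{assum} holds.

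Moreover, $y\ge(1-\mu S)/2>0$ throughout, and $f\le f(X_0)=1/8$ gives $w\ge1/4$. Every nonnegative factorization of $Y^\star$ with $R=1$ thus has the form above with $w,y>0$. There $\partial f/\partial y=w^2y>0$, so the point is not stationary. $\Box$

\subsection{Case where $\rank Y^\star<R$}\label{subsec:4.2}
\begin{prop}
There is a run with $M=N=3$, $R=2$, and constant step sizes that satisfies Assumption \ref{assum} and $\sum\alpha_n(1-\alpha_n)=\sum\beta_n(1-\beta_n)=\infty$, and for which $(W_n)$ does not converge.
\end{prop}

{\em Proof:}
We work with $2\times2$ matrices. Appending a zero row to $V$ and $W$, and a zero column to $V$ and $H$, does not affect the run. Let
\[
v:=\tfrac1{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix},\quad
u:=\tfrac1{\sqrt2}\begin{pmatrix}1\\-1\end{pmatrix},\quad
p:=\begin{pmatrix}12\\21\end{pmatrix},\quad
\bar W:=\begin{pmatrix}10&1\\1&10\end{pmatrix},\quad V:=pv^\top,
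\]
and take $\mu_n:=1/75$ and $\lambda_n:=1/5$. Put $z(W):=W^{-1}p$, so that $z(\bar W)=(1,2)^\top$. Choose an open ball $\mathcal U$ about $\bar W$ on which
\begin{itemize}
\item the entries of $W$ and $z(W)$ exceed $1/2$, and $\|z(W)\|^2<6$;
\item $W^\top W$ has eigenvalues $\ell_1\in(120,122)$ and $\ell_2\in(80,82)$;
\item $z(W)$ is not an eigenvector of $W^\top W$.
\end{itemize}
Since $f(W,H)=\frac12\|W(H-z(W)v^\top)\|^2$, there is $\eta_0>0$ with the following property. If $W\in\mathcal U$ and $f(W,H)\le\eta_0$, then $H$ is positive, $\|H\|^2<7$, and neither projection has any effect. The step sizes are admissible there because $\|W^\top W\|<150$, and a run that stays in this region satisfies Assumption \ref{assum}. Call a pair in this region {\em ready} if $Hu$ is neither zero nor an eigenvector of $W^\top W$.

We use two kinds of iterations. An {\em $H$-move} has $\beta_n=1$ and $\alpha_n=1-75\tau\in[1/16,1/2]$, where $\tau\in(1/\ell_1,1/\ell_2)$. A {\em $W$-move} has $\alpha_n=1$ and $\beta_n=1/2$. Let $z^\perp(W)$ be the unit vector obtained by rotating $z(W)/\|z(W)\|$ through $\pi/2$, and define
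\[
\Phi_s(W):=W+s\,p\,z^\perp(W)^\top .
\]
If $W$ and $\Phi_s(W)$ lie in $\mathcal U$, then $z(\Phi_s(W))=z(W)$, and hence $\Phi_{-s}(\Phi_s(W))=W$.

{\em Claim.} Let $(W,H)$ be ready, $s\ne0$, and $\Phi_s(W)\in\mathcal U$. Then finitely many $H$-moves followed by finitely many $W$-moves, at least one of each, lead to a ready pair whose first factor is as close to $\Phi_s(W)$ as we wish.

Write $z=z(W)$ and $z^\perp=z^\perp(W)$. For small $\xi\in(0,1)$, the vector $d:=z-(\xi/s)z^\perp$ is not an eigenvector of $W^\top W$. An $H$-move multiplies $H-zv^\top$, and hence $Hu$, by $I-\tau W^\top W$, whose spectral norm is less than $0.6$. In an eigenbasis of $W^\top W$, it multiplies the ratio of the two coordinates of $Hu$ by $(1-\tau\ell_1)/(1-\tau\ell_2)$, which can be any negative number. Thus one or two moves make $Hu$ a nonzero multiple of $d$, and further pairs of moves can preserve this. We can therefore reach $H'$ arbitrarily close to $zv^\top$ with $H'u$ a nonzero multiple of $d$.

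Keep $\xi$ fixed, and let $o(1)$ refer to such $H'\to zv^\top$. Since $z$ and $d$ are independent, $H'$ is invertible. The matrix $W_\infty:=VH'^{-1}$ satisfies $W_\infty H'v=p$ and $W_\infty d=0$. Consequently,
\[
W_\infty-W=\big((s/\xi)p-Wz^\perp\big)(z^\perp)^\top+o(1).
\]
After $j$ unprojected $W$-moves, the first factor is
\[
W_{(j)}=W+(W_\infty-W)\big(I-(I-H'H'^\top/10)^j\big).
\]
The eigenvalues of $H'H'^\top$ lie in $(0,7)$. The smaller one, $\delta$, tends to $0$, and its eigenspace tends to the span of $z^\perp$. With $\zeta_j:=1-(1-\delta/10)^j$, it follows that
\[
W_{(j)}=W+(\zeta_j/\xi)\,s\,p\,(z^\perp)^\top-\zeta_jWz^\perp(z^\perp)^\top+o(1)\quad\text{uniformly in }j.
\]
Stop at the first $j$ with $\zeta_j\ge\xi$; there $\zeta_j=\xi+o(1)$. Up to this index, $W_{(j)}$ stays within $c\xi+o(1)$ of the segment from $W$ to $\Phi_s(W)$, and it ends within $c\xi+o(1)$ of $\Phi_s(W)$. Choose first $\xi$ small and then $H'$ close to $zv^\top$. Then the path stays in $\mathcal U$, and $f$ does not increase, so the projections indeed have no effect. The final pair is ready because $d$ is close to $z$, which is not an eigenvector of $\Phi_s(W)^\top\Phi_s(W)$. This proves the claim.

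Fix $s>0$ and a closed ball $\mathcal U_0\subset\mathcal U$ about $\bar W$ with $\Phi_s(\mathcal U_0)\subset\mathcal U$. Start from $(\bar W,z(\bar W)(v+\epsilon u)^\top)$, which is ready for small $\epsilon>0$. From a ready pair with $W\in\mathcal U_0$, apply the claim with $s$ and then with $-s$. By continuity, for any $\eta>0$ we can make the first factor pass within $\eta$ of $\Phi_s(W)$ and return within $\eta$ of $W$. Repeat this forever, with errors whose sum is less than the radius of $\mathcal U_0$. Since $\|\Phi_s(W)-W\|=s\|p\|$, the sequence $(W_n)$ does not converge. Both kinds of moves occur infinitely often, so both series diverge. $\Box$

\subsection{Case where (A2) fails}
Take $R=1$, $V=\mathrm{diag}(1,0)$, $W_0=(1,0)^\top$, $H_0=(1/2,0)$, $\mu_n=2/\|W_n\|^2$, and $\lambda_n=2/\|H_{n+1}\|^2$. Let $(\alpha_n,\beta_n)$ repeat the pattern $(0,1),(0,1),(1,0),(1,0)$. The first entries of the two factors run through the cycle
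\[
(1,\tfrac12)\to(1,\tfrac32)\to(1,\tfrac12)\to(3,\tfrac12)\to(1,\tfrac12).
\]
Conditions (A1) and \eqref{div} hold, but $W_nH_n$ alternates between $V/2$ and $3V/2$. Hence (A2) cannot be omitted from Theorem \ref{thm:1}.

\section{Conclusion and future work}\label{sec:5}
The fixed point algorithm of Iiduka and Nishino needs neither common fixed points nor any relation between its two sequences of relaxation parameters. Under Assumption \ref{assum}, the approximations $W_nH_n$ always converge, and \eqref{div} is exactly the condition that guarantees a stationary limit for all data. The factors converge when this limit has rank $R$, and they can diverge otherwise.

Two questions are not settled here. The first is whether, in the NMF case, the products converge for the step sizes of Theorem \ref{thm:2} even when the factors are unbounded. The second concerns Theorem \ref{thm:1}(ii) when $\rank Y^\star<R$ and $Y^\star\ne V$. All accumulation points then have the same product and at least one is stationary, but we do not know whether all of them must be.

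\end{document}
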